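# An Approximation Scheme for Arborescence Interdiction Games with Integer Weight Increments

Claude

*Autonomous unpublished manuscript*

## Abstract

We study interdiction games in which the follower selects a minimum-weight arborescence of a digraph with integer weights, and the leader raises these weights by bounded integer amounts at linear cost. The model includes binary interdiction with unit delays. We give deterministic polynomial-time approximation schemes for reaching a target weight at minimum cost and for maximizing the increase under a budget. In contrast, the minimum-cost game on undirected spanning trees has no constant ratio below 2 under the Small Set Expansion Hypothesis. We also solve the game exactly in polynomial time for every fixed increase, and the budget version within an additive error of $O(\log n)$ on $n$ vertices. All these algorithms extend to unions of $k$ disjoint arborescences for fixed $k$. In particular, a cheapest arc set blocking all optimal such unions can be found in polynomial time for arbitrary costs. The proofs use a bipartition of the leader's strategies in which one part can be searched exactly and the other is dominated by an incumbent.

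**Keywords:** Network interdiction, Arborescences, Greedoids, Matroid intersection, Approximation schemes.

## 1 Introduction

Consider a game between a *leader* and a *follower* on a ground set $A$ of $m$ elements with weights $w\in\mathbb Z_+^A$. The leader may raise the weight of each element $a$ by an integer $z_a\le d_a$, at a cost of $c_a>0$ per unit. The follower then selects a lightest member of a nonempty *structure set* $\Omega\subseteq 2^A$. Given $d\in\mathbb Z_+^A$, the *strategy set* and the follower's value are

$$\Pi=\{z\in\mathbb Z^A\mid 0\le z\le d\},\qquad F(z)=\min_{T\in\Omega}\,(w+z)(T).$$

For an integer target $r$ with $F(0)<r\le F(d)$, the leader solves

$$\min_{z\in\Pi}\ c\cdot z\quad\text{s.t.}\quad F(z)\ge r. \tag{1}$$

We call $\rho=r-F(0)$ the *required increase*. In the *budget version*, the leader instead maximizes $F(z)-F(0)$ subject to $c\cdot z\le B$. When $d\le 1$, problem (1) is a binary interdiction game in which each attacked element suffers a unit delay, in the sense of Israeli and Wood [16].

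Wei and Walteros [26] proposed to solve binary interdiction games by splitting $\Pi$ into a part that is easy to search and a remainder that is handled with supervalid inequalities. They also introduced games whose structures are the bases of a greedoid, and obtained a greedy verifier under the strong exchange property. Their work raises the question of whether a bipartition can give a polynomial-time guarantee for an entire NP-hard game. We answer it for (1) when the structures are the arborescences of a rooted digraph. These are the bases of the branching greedoid, which generally lacks the strong exchange property. We also treat *$k$-arborescences*, the unions of $k$ arc-disjoint arborescences.

Without integrality, (1) is a linear program, which has been studied for paths [15], spanning trees [14], and more general followers [17]. The discrete problem has received most attention for spanning trees. For edge deletion, Linhares and Swamy [20] approximated the largest attainable tree weight within a factor of 4, and Luo et al. [21] improved this to $2+\varepsilon$. Ostrovsky et al. [23] gave logarithmic ratios for the cost and for the increase. Already with $w=0$ and $d=1$, the spanning tree case of (1) is the problem of cutting a graph into $r+1$ components. It therefore has no $(2-\varepsilon)$-approximation under the Small Set Expansion Hypothesis, unless P = NP [22].

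For arborescences, the closest results concern $\rho=1$, where the leader must meet every optimal structure. Bernáth and Pap [5] solved this case for $k=1$. For fixed $k\ge2$, it has been solved when all weights are equal [4] and when all costs are equal [3]. It is NP-hard when $k$ is part of the input [2]. We know of no earlier approximation scheme for (1) on arborescences. For arbitrary weights and costs, we also know of no earlier exact polynomial algorithm when $\rho\ge2$ or $k\ge2$.

Our contributions are as follows. All numbers are encoded in binary, and running times omit a polynomial factor in the input length.

1. For $k$-arborescences, we give approximation schemes for (1) and for its budget version, both running in time $m^{O((k/\varepsilon)\log(2/\varepsilon))}$.

2. We solve (1) exactly for $k$-arborescences in time $m^{O(k+\rho)}$. The case $\rho=1$ is the blocking problem with arbitrary weights and costs.

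3. We solve the budget version on $n$ vertices within an additive error of $2k\lceil\log_2 n\rceil+9k$. This takes polynomial time even when $k$ is part of the input.

4. For $k=1$, we prove that both versions are strongly NP-hard. Under the Exponential Time Hypothesis (ETH), the linear dependence of the exponent on $\rho$ is optimal, and the exponent of the budget scheme is optimal up to its logarithmic factor.

These schemes do not cover arbitrary arc deletion, which has no constant-factor approximation under the Unique Games Conjecture. For all-or-nothing delays of size at most $D$ and fixed $k$, we obtain the ratio $(1+\varepsilon)D$.

Several ingredients have precedents. Searching near a member of a packing is the idea behind the cut algorithms of Karger [18] and Thorup [25]. Chekuri et al. [9] obtain the packing from a linear program, and Cong et al. [10] give related algorithms for matroid rank reduction. Our search subroutine extends the formulation of inverse matroid intersection [8]. Our rounding starts from a standard shifting argument [6] and interpolates along a laminar family, as is done for spanning trees in [20]. The main new point is that, in a digraph, this interpolation loses only a logarithmic additive term.

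Section 2 fixes notation and presents three running examples. Section 3 defines the bipartition and shows how to search its easy part. Section 4 constructs the incumbent. Section 5 combines the two and proves the lower bounds, and Section 6 concludes.

## 2 Preliminaries

### 2.1 Notation

We write $t^+=\max\{t,0\}$ and $u(T)=\sum_{a\in T}u_a$. A strategy is *feasible* if $F(z)\ge r$. The formula for $F$ is also used for real vectors.

Let $G=(V,A)$ be a loopless digraph with $n\ge2$ vertices and a root $s$ that no arc enters, and put $V^-=V\setminus\{s\}$. All arborescences are spanning and rooted at $s$. An arc *enters* a set if its head lies in the set and its tail does not. For a vector $y$ indexed by the nonempty subsets of $V^-$, the *load* $y[a]$ is the sum of $y_S$ over the sets $S$ that $a$ enters.

We use the following classical results.

**Proposition 1** (Edmonds, Frank; see [12] and [24, Chapters 53 and 60]). *Suppose that $G$ has a $k$-arborescence.*

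1. *Every $k$-arborescence has exactly $k$ arcs entering each vertex of $V^-$ and at least $k$ arcs entering each nonempty subset of $V^-$.*
2. *The $k$-arborescences are the common bases of two matroids with polynomial-time independence tests.*
3. *For rational $u\ge0$, the minimum $u$-weight of a $k$-arborescence equals*
$$\max_{y\ge0}\ \ k\sum_S y_S-\sum_{a\in A}\big(y[a]-u_a\big)^+. \tag{2}$$
*A maximizer with laminar support can be found in polynomial time.*

**Proposition 2** ([7, 13]; see [24, Chapters 39–41]).

1. *A basis $B$ of a matroid has minimum $p$-weight if and only if $p_b\le p_a$ whenever $b\in B$, $a\notin B$, and $B-b+a$ is a basis.*
2. *For any bases $B$ and $T$, there is a bijection $f:T\setminus B\to B\setminus T$ such that each $B-f(a)+a$ is a basis.*
3. *Let $M_1,M_2$ be matroids with a common basis, and let $u$ be integral. A common basis of minimum $u$-weight can be found in polynomial time. Moreover, $u=p+q$ for integral $p,q$ such that this minimum equals the minimum $p$-weight of a basis of $M_1$ plus the minimum $q$-weight of a basis of $M_2$.*

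### 2.2 Examples of Arborescence Interdiction Games

**Example 1** (Transversals of Optimal Structures). Given weights $w'\in\mathbb Z_+^A$ and an integer $j\ge1$, we seek a cheapest arc set containing at least $j$ arcs of every minimum-weight $k$-arborescence. Such transversals were studied for matchings in [27]. This is (1) with $w=jw'$, $d=1$, and $\rho=j$, since nonoptimal structures already meet the target. The case $j=1$ is the blocking problem of [3, 5]. △

**Example 2** (Source Components). A *source component* of a digraph is a strongly connected component that no arc enters. We seek a cheapest arc set whose deletion leaves at least $r$ source components. Give every arc $w_a=0$ and $d_a=1$, and add a root joined to every vertex by an arc with $w_a=1$ and $d_a=0$. After an attack, each source component of the remaining zero-weight digraph must be entered by an arc of weight 1, and one root arc per source component suffices. Thus, $F$ counts the source components. △

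**Example 3** (All-or-Nothing Delays). The leader selects a set $U\subseteq A$, pays $c(U)$, and adds the full delay $d_a$ to each $a\in U$. Delays can be truncated at $\rho$ without changing feasibility. In particular, the blocking game of [26] is the case $d_a=\rho$. This model coincides with (1) when $d\le1$. △

## 3 A Bipartition Induced by the Linear Relaxation

In this section, $\Omega$ is the set of common bases of any two matroids $M_1,M_2$ with polynomial-time independence tests.

### 3.1 Motivation

Suppose that we knew the follower's best response to an optimal strategy, together with the increments on that response. The remaining task would be an inverse optimization problem, which is easy for matroid intersection. We will show that a nearly best response is enough, and that the dual of the linear relaxation supplies one. The relaxation is

$$L=L(r)=\min\{c\cdot z\mid 0\le z\le d,\ \ (w+z)(T)\ge r\ \ \forall T\in\Omega\}. \tag{3}$$

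Its separation problem is the follower's problem. The ellipsoid method therefore gives, in polynomial time, an optimal solution $\bar z$ and optimal dual multipliers $\pi_T$ with a support $\mathcal T\subseteq\Omega$ of polynomial size. Put

$$\lambda=\sum_{T\in\mathcal T}\pi_T,\qquad x_a=\sum_{T\in\mathcal T:\,a\in T}\pi_T .$$

Complementary slackness reads

$$(w+\bar z)(T)=r\ \ \forall T\in\mathcal T,\qquad \bar z_a<d_a\Rightarrow x_a\le c_a,\qquad \bar z_a>0\Rightarrow x_a\ge c_a. \tag{4}$$

Since $\bar z\ne0$ and $c>0$, we have $\lambda>0$. Hence $F(\bar z)=r$, and every $T\in\mathcal T$ is a best response to $\bar z$. Define

$$\Gamma=\frac L\lambda,\qquad H(z)=\frac1\lambda\sum_{T\in\mathcal T}\pi_T\,(w+z)(T).$$

As $H(z)$ is an average of structure weights, $H(z)\ge F(z)$.

**Lemma 1.** *Every real $z$ with $0\le z\le d$ satisfies*
$$c\cdot z\ \ge\ L+\lambda\,(H(z)-r).$$
*Equality holds if $z_a=\bar z_a$ whenever $\bar z_a$ is an integer. Moreover, $\Gamma\le\rho$.*

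*Proof.* By (4), $(c_a-x_a)(z_a-\bar z_a)\ge0$ for every $a$. Summing gives
$$c\cdot z-L\ge x\cdot(z-\bar z)=\lambda(H(z)-r).$$
If $\bar z_a$ is fractional, then $0<\bar z_a<d_a$ and so $x_a=c_a$. This proves the equality case. Finally, taking $z=0$ gives $0\ge L+\lambda(F(0)-r)=L-\lambda\rho$. □

### 3.2 Anchored Strategies

**Definition 1** (Anchored Strategy). For $\kappa\ge0$, a strategy $z\in\Pi$ is *$\kappa$-anchored* if
$$\sum_{a\in T}(z_a-\bar z_a)^+\le\kappa\quad\text{for some }T\in\mathcal T.$$
Let $\Pi_1^\kappa$ be the set of these strategies, and let $\Pi_0^\kappa=\Pi\setminus\Pi_1^\kappa$.

**Proposition 3.** *Every $z\in\Pi_0^\kappa$ satisfies $c\cdot z>\lambda\kappa$.*

*Proof.* If $z_a>\bar z_a$, then $\bar z_a<d_a$, so $x_a\le c_a$. Consequently,
$$c\cdot z\ \ge\ \sum_{a\in A}x_a(z_a-\bar z_a)^+=\sum_{T\in\mathcal T}\pi_T\sum_{a\in T}(z_a-\bar z_a)^+>\lambda\kappa. \qquad\square$$

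Given an incumbent of cost $C$, the restriction to $\Pi_1^{C/\lambda}$ is therefore supervalid: it discards only strategies that cost more than the incumbent.

### 3.3 Searching the Anchored Strategies

The following objects record how far a structure is from being optimal in one of the two matroids.

**Definition 2** (Correction). A *correction* of $T\in\Omega$ in $M_i$ consists of a basis $B$ of $M_i$, a bijection $f:T\setminus B\to B\setminus T$, and positive integers $\eta(a)$ for $a\in T\setminus B$. Its *size* is $\sum_a\eta(a)$.

A correction is determined by the multiset that contains each pair $(a,f(a))$ exactly $\eta(a)$ times. Hence, there are at most $(m^2+1)^t$ corrections of size at most $t$.

**Lemma 2.** *Let $T\in\Omega$ and $\zeta\in\mathbb Z^T$, and suppose that $t=(w+\zeta)(T)-r\ge0$. In time $m^{O(t+1)}$, one can find a cheapest feasible strategy that equals $\zeta$ on $T$, or conclude that none exists.*

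*Proof.* Enumerate all pairs of corrections $(B_1,f_1,\eta_1)$ in $M_1$ and $(B_2,f_2,\eta_2)$ in $M_2$ whose sizes sum to at most $t$. For each pair, solve the following program in $z,p,q\in\mathbb R^A$:

$$\begin{aligned}
\min\quad & c\cdot z\\
\text{s.t.}\quad & p+q=w+z,\qquad 0\le z\le d,\\
& z_a=\zeta_a && \forall a\in T,\\
& p_b\le p_a && \text{whenever } b\in B_1,\ a\notin B_1,\ B_1-b+a\text{ is a basis of }M_1,\\
& q_b\le q_a && \text{whenever } b\in B_2,\ a\notin B_2,\ B_2-b+a\text{ is a basis of }M_2,\\
& p_a-p_{f_1(a)}=\eta_1(a) && \forall a\in T\setminus B_1,\\
& q_a-q_{f_2(a)}=\eta_2(a) && \forall a\in T\setminus B_2 .
\end{aligned}\tag{5}$$

Eliminate $z$ and use $p$ and $-q$ as variables. Each constraint then bounds a difference of two variables by an integer, so the system is totally unimodular. The objective is bounded below by zero. Thus, whenever (5) is feasible, an integral optimum can be found in polynomial time. We return the cheapest solution over all pairs.

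We first show that each solution of (5) reaches the target. By Proposition 2, $B_1$ has minimum $p$-weight and $B_2$ has minimum $q$-weight. Every $T'\in\Omega$ therefore satisfies
$$(w+z)(T')\ge p(B_1)+q(B_2)=p(T)+q(T)-\sum_a\eta_1(a)-\sum_a\eta_2(a)\ge(w+\zeta)(T)-t=r.$$

Conversely, let $z$ be a feasible strategy that equals $\zeta$ on $T$. Split $w+z=p+q$ as in Proposition 2. Among the bases of $M_1$ of minimum $p$-weight, choose $B_1$ with $|B_1\cap T|$ largest, and let $f_1$ be the bijection from Proposition 2.

For $a\in T\setminus B_1$, the basis $B_1-f_1(a)+a$ shares more elements with $T$, so it is strictly heavier than $B_1$. Hence $\eta_1(a)=p_a-p_{f_1(a)}$ is a positive integer, and we have a correction of size $p(T)-p(B_1)$. Construct a correction in $M_2$ from $q$ in the same way. The two sizes sum to $(w+z)(T)-F(z)\le t$. Thus, $(z,p,q)$ is feasible for one of the programs solved. □

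**Theorem 1.** *Let $\Omega$ be the set of common bases of two matroids. In time $m^{O(\kappa+1)}$, one can find a cheapest feasible strategy in $\Pi_1^\kappa$, or conclude that none exists. In particular, given a feasible strategy of cost $C$, problem (1) can be solved in time $m^{O(C/\lambda+1)}$.*

*Proof.* Let $z$ be feasible and anchored at $T$, and let $\zeta$ be its restriction to $T$. By (4),
$$0\le(w+\zeta)(T)-r=\sum_{a\in T}(\zeta_a-\bar z_a)\le\sum_{a\in T}(\zeta_a-\bar z_a)^+\le\kappa. \tag{6}$$
It follows that $\sum_{a\in T}|\zeta_a-\bar z_a|\le2\kappa$.

Let $\zeta^0_a$ be an integer nearest to $\bar z_a$. Then $|\zeta_a-\zeta_a^0|\le2|\zeta_a-\bar z_a|$, so $\|\zeta-\zeta^0\|_1\le4\kappa$. For each $T\in\mathcal T$, this leaves at most $(2m+1)^{4\kappa}$ candidates for $\zeta$. We apply Lemma 2 to those that satisfy (6). Each call has $t\le\kappa$ and can return only an anchored strategy.

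For the last assertion, take $\kappa=C/\lambda$ and apply Proposition 3. □

## 4 Rounding the Relaxation for Arborescences

From now on, $\Omega$ is the set of $k$-arborescences. Theorem 1 is efficient when $C/\lambda$ is small. We construct an incumbent that is nearly optimal whenever this ratio is large.

### 4.1 Shifted Strategies

Put $u=w+\bar z$, and let $y$ be a maximizer of (2) with laminar support. Let $\mathcal L$ consist of this support, the set $V^-$, and all singletons of $V^-$. Under inclusion, $\mathcal L$ is a tree rooted at $V^-$, and each nonsingleton member is partitioned by its children.

**Lemma 3.** *Let $T\in\mathcal T$. If $y_S>0$, then exactly $k$ arcs of $T$ enter $S$. Moreover, $y[a]\ge u_a$ for $a\in T$, and $y[a]\le u_a$ for $a\notin T$.*

*Proof.* We have
$$u(T)=\sum_{a\in T}y[a]-\sum_{a\in T}(y[a]-u_a)\ \ge\ k\sum_Sy_S-\sum_{a\in A}(y[a]-u_a)^+,$$
where the inequality holds separately for the two terms. Both $T$ and $y$ are optimal, so both bounds are tight. This gives the stated conditions. □

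We now represent sets and arcs by intervals. For $S\in\mathcal L$, let
$$b(S)=\sum_{S'\in\mathcal L:\,S'\supseteq S}y_{S'},\qquad I_S=\big(b(S)-y_S,\ b(S)\big].$$
For an arc $a$ with head $v$, let
$$J_a=\big(b(\{v\})-u_a,\ b(\{v\})\big],\qquad K_a=\big(b(\{v\})-y[a],\ b(\{v\})\big].$$
The members of $\mathcal L$ entered by $a$ form an upward path in the tree starting at $\{v\}$. Their intervals $I_S$ partition $K_a$.

For a *shift* $\theta\in[0,1)$ and a half-open interval $I$, let $N_\theta(I)=|I\cap(\theta+\mathbb Z)|$. This number is the length of $I$ rounded up or down, and its mean over $\theta$ is the length of $I$.

**Definition 3** (Shifted Strategy). The strategy $z^\theta$ is given by $z_a^\theta=N_\theta(J_a)-w_a$.

Since $w$ is integral, $z_a^\theta\in\{\lfloor\bar z_a\rfloor,\lceil\bar z_a\rceil\}$. Thus $z^\theta\in\Pi$, and the mean of $z^\theta$ is $\bar z$.

### 4.2 Mixing Two Shifts

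A single shift may miss or exceed the target by a large amount. We therefore use one shift on some vertices and a second shift on the others.

**Definition 4** (Selection). A *selection* is a possibly empty family $\mathcal R$ of pairwise disjoint members of $\mathcal L\setminus\{V^-\}$. Its *order* is the number of distinct parents of its members, and its union is denoted by $R$. Given shifts $\theta,\theta'$, the *mixed strategy* $z^{\mathcal R}$ equals $z^{\theta'}$ on arcs with head in $R$, and $z^\theta$ on all other arcs.

The next lemma is the central estimate. The loss caused by mixing depends on the order of the selection, however many sets it contains.

**Lemma 4.** *If $\mathcal R$ has order at most $\tau$, then $F(z^{\mathcal R})\ge H(z^{\mathcal R})-2k\tau$. In particular, $F(z^\theta)=H(z^\theta)$ for every $\theta$.*

*Proof.* Fix $T\in\mathcal T$. For an arc $a$, let $\theta_a$ be $\theta'$ if its head is in $R$, and $\theta$ otherwise. Put
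$$\hat u_a=N_{\theta_a}(J_a)=w_a+z_a^{\mathcal R},\qquad \ell_a=N_{\theta_a}(K_a).$$
By Lemma 3, $J_a\subseteq K_a$ for $a\in T$, and $K_a\subseteq J_a$ for $a\notin T$. Therefore,
$$\sum_{a\in A}(\ell_a-\hat u_a)^+=\ell(T)-\hat u(T). \tag{7}$$

We build a dual solution for the weights $\hat u$. For $S\in\mathcal L$, set $\hat y_S=N_{\theta'}(I_S)$ if $S$ is contained in a member of $\mathcal R$, and $\hat y_S=N_\theta(I_S)$ otherwise. Note that $\hat y_S>0$ implies $y_S>0$.

If the head of $a$ is outside $R$, then all sets entered by $a$ use the shift $\theta$, and $\hat y[a]=\ell_a$. Suppose instead that the head lies in $X\in\mathcal R$, and let $P$ be the parent of $X$. Each member of $\mathcal L$ entered by $a$ is contained in $X$ or contains $P$. Sets of the first kind use $\theta'$. Sets of the second kind use $\theta$, because the members of $\mathcal R$ are disjoint. Let $Q_a$ be the union of the intervals of the sets of the second kind. It is a possibly empty interval, and
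$$\hat y[a]-\ell_a=N_\theta(Q_a)-N_{\theta'}(Q_a)\in\{-1,0,1\}.$$

Suppose that this difference is $-1$. Then $Q_a\ne\emptyset$, so $a$ enters a set $S\supseteq P$ with $y_S>0$. It consequently enters the smallest set containing $P$ on which $y$ is positive. This set depends only on $P$, and exactly $k$ arcs of $T$ enter it. Hence, at most $k\tau$ arcs of $T$ have difference $-1$. Using Lemma 3 again,
$$k\sum_S\hat y_S=\sum_{a\in T}\hat y[a]\ \ge\ \ell(T)-k\tau. \tag{8}$$

Suppose that the difference is $+1$. Then $N_\theta(Q_a)\ge1$, so $a$ enters a set $S\supseteq P$ with $\hat y_S>0$. It consequently enters the smallest set $P^*\supseteq P$ on which $\hat y$ is positive. Obtain $\tilde y$ from $\hat y$ by subtracting one on each distinct set $P^*$ that arises in this way. There are at most $\tau$ such sets, and $\hat y$ is integral, so
$$\tilde y\ge0,\qquad \sum_S\tilde y_S\ge\sum_S\hat y_S-\tau,\qquad \tilde y[a]\le\ell_a\quad\forall a\in A.$$

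Substituting $\tilde y$ into (2) and applying (7) and (8), we obtain
$$F(z^{\mathcal R})\ \ge\ k\sum_S\hat y_S-k\tau-\big(\ell(T)-\hat u(T)\big)\ \ge\ \hat u(T)-2k\tau.$$
Averaging over $T\in\mathcal T$ with weights $\pi_T/\lambda$ proves the first assertion. The second follows by taking $\mathcal R=\emptyset$, since $F\le H$. □

Selections of small order suffice to approximate any intermediate value of an additive function.

**Lemma 5.** *Let $\gamma:V^-\to[-k,k]$, let $\tau$ be a positive integer, and suppose that $k<h\le\min\{\gamma(V^-),\,2^\tau k\}$. One can find in polynomial time a selection of order at most $\tau$ with $h-k\le\gamma(R)\le h$.*

*Proof.* We maintain a selection, its deficit $e=h-\gamma(R)>0$, and a set $S\in\mathcal L$ disjoint from $R$ with $\gamma(S)\ge e$. Initially, the selection is empty and $S=V^-$.

While $e>k$, choose a minimal member $P\subseteq S$ of $\mathcal L$ with $\gamma(P)\ge e$. It is not a singleton, and each of its children has value less than $e$. List the children as $X_1,X_2,\dots$ in nonincreasing order of $\gamma$. Let $i$ be the first index with $\gamma(X_1)+\dots+\gamma(X_i)\ge e$, so that $i\ge2$. Add $X_1,\dots,X_{i-1}$ to the selection and set $S=X_i$.

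The new deficit $e'$ satisfies $0<e'\le\gamma(X_i)$, which preserves the invariant. By the ordering, $e-e'\ge\gamma(X_i)\ge e'$. Each round thus at least halves the deficit and introduces one parent. After at most $\tau$ rounds, $e\le k$. □

### 4.3 The Incumbent

For $t\ge0$, define
$$\sigma(t)=2k\lceil\log_2(1+t/k)\rceil+9k .$$

**Theorem 2.** *For $k$-arborescences, one can find in polynomial time a feasible strategy of cost at most*
$$L+\lambda\,\sigma\big(\min\{\Gamma,\ k(n-1)\}\big).$$

*Proof.* Shifted and mixed strategies agree with $\bar z$ on its integral coordinates. By Lemma 1, each of them satisfies
$$c\cdot z=L+\lambda(H(z)-r). \tag{9}$$

The mean of $H(z^\theta)$ is $H(\bar z)=r$. Also, $z^\theta$ changes only at the fractional parts of the endpoints of the intervals $J_a$. By testing $O(m)$ shifts, we therefore find $\theta,\theta'$ with $H(z^\theta)\le r\le H(z^{\theta'})$.

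Let $g=r-H(z^\theta)$. Since $c\cdot z^\theta\ge0$, equation (9) gives $g\le\Gamma$. Since every structure has $k(n-1)$ arcs and $|z_a^\theta-\bar z_a|\le1$, we also have $g\le k(n-1)$. It suffices to find a feasible strategy of cost at most $L+\lambda\sigma(g)$.

For $v\in V^-$, put
$$\gamma(v)=\sum_{a\text{ with head }v}\frac{x_a}{\lambda}\,\big(z_a^{\theta'}-z_a^\theta\big).$$
The coefficients $x_a/\lambda$ in this sum add up to $k$, so $|\gamma(v)|\le k$. Moreover,
$$H(z^{\mathcal R})=r-g+\gamma(R),\qquad H(z^{\theta'})=r-g+\gamma(V^-).$$

Set $i=\lceil\log_2(1+g/k)\rceil$, $\tau=i+4$, and $h=g+2k\tau+k$. Then $h-g=\sigma(g)$, and $1<h/k\le2^i+2i+8\le2^\tau$.

If $\gamma(V^-)<h$, return $z^{\theta'}$. It is feasible by Lemma 4, and (9) bounds its cost by $L+\lambda(h-g)$. Otherwise, take the selection of Lemma 5 and return $z^{\mathcal R}$. Its cost has the same bound, and Lemma 4 gives
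$$F(z^{\mathcal R})\ge r-g+(h-k)-2k\tau=r. \qquad\square$$

## 5 Solving Arborescence Interdiction Games

### 5.1 The Minimum-Cost Version

Algorithm 1 accepts the incumbent if the relaxation certifies its quality. Otherwise, it searches the anchored strategies.

**Algorithm 1: Bipartition Algorithm.**

```
Data: G, s, k, w, d, c, r, and ε ≥ 0
1  solve (3) and its dual; record L and λ
2  z ← the strategy of Theorem 2;  C ← c·z
3  if C ≤ (1+ε)L then return z
4  κ ← C/λ
5  return a cheapest feasible κ-anchored strategy     // Theorem 1
```

**Theorem 3.** *Consider problem (1) for $k$-arborescences.*

1. *With $\varepsilon=0$, Algorithm 1 returns an optimal strategy in time $m^{O(k+\rho)}$.*
2. *With $0<\varepsilon\le1$, it returns a feasible strategy of cost at most $1+\varepsilon$ times the optimum, in time $m^{O((k/\varepsilon)\log(2/\varepsilon))}$.*

*Proof.* A strategy returned in Step 3 has the stated quality because $L$ is a lower bound on the optimum. A strategy returned in Step 5 is optimal by Theorem 1. It remains to bound $\kappa$.

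Since $\sigma(t)\le3t+11k$, Theorem 2 gives
$$\kappa\le\Gamma+\sigma(\Gamma)\le4\Gamma+11k.$$
The first assertion follows from $\Gamma\le\rho$.

For the second, Step 5 is reached only if $\lambda\sigma(\Gamma)>\varepsilon L$, that is, $\sigma(\Gamma)>\varepsilon\Gamma$. With $\xi=\Gamma/k$, this implies
$$\varepsilon\xi<2\log_2(1+\xi)+11.$$
Hence $\xi=O(\varepsilon^{-1}\log(2/\varepsilon))$, and the bound on the running time follows. □

### 5.2 The Budget Version

**Theorem 4.** *Consider the budget version for $k$-arborescences, and let $\rho^\star$ be its optimal increase.*

1. *A strategy within the budget with increase at least $\rho^\star-2k\lceil\log_2n\rceil-9k$ can be found in polynomial time.*
2. *For $0<\varepsilon<1$, a strategy within the budget with increase at least $(1-\varepsilon)\rho^\star$ can be found in time $m^{O((k/\varepsilon)\log(2/\varepsilon))}$.*

*Proof.* By binary search, find the largest integer $\bar r\in[F(0),F(d)]$ with $L(\bar r)\le B$. Put
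$$\bar\rho=\bar r-F(0),\qquad \bar\sigma=\sigma\big(\min\{\bar\rho,\,k(n-1)\}\big),\qquad r=\bar r-\bar\sigma.$$
Then $\bar\rho\ge\rho^\star$ and $\bar\sigma\le2k\lceil\log_2n\rceil+9k$.

If $r\le F(0)$, take $z=0$. Otherwise, apply Theorem 2 with target $r$. Since $\Gamma\le r-F(0)\le\bar\rho$, the resulting strategy costs at most $L(r)+\lambda\bar\sigma$. Applying Lemma 1 to an optimal solution of the relaxation with target $\bar r$ gives
$$L(r)+\lambda\bar\sigma\le L(\bar r)\le B.$$
In both cases, the strategy is within the budget and has increase at least $\bar\rho-\bar\sigma$. This proves the first assertion.

It also proves the second when $\bar\sigma\le\varepsilon\bar\rho$. Otherwise, $\sigma(\bar\rho)>\varepsilon\bar\rho$, so $\bar\rho=O((k/\varepsilon)\log(2/\varepsilon))$ as before. We then solve (1) exactly for each of the $\bar\rho$ possible targets and keep the largest affordable one. □

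### 5.3 Consequences for the Examples

**Example 1** (Transversals of Optimal Structures, Cont.). A cheapest arc set meeting every optimal $k$-arborescence at least $j$ times can be found in time $m^{O(k+j)}$, for arbitrary weights and costs. For fixed $k$ and unrestricted $j$, the problem has a polynomial-time approximation scheme. △

**Example 2** (Source Components, Cont.). Creating $r$ source components at minimum cost has a polynomial-time approximation scheme when $r$ is part of the input. Under a budget, the largest attainable number of source components can be approximated within an additive $O(\log n)$. For fixed $r$, an exact algorithm also follows from the tree representation of Bárász et al. [1], as used in [4]. △

**Example 3** (All-or-Nothing Delays, Cont.). Let $D$ be the largest delay. Apply Theorem 3 with the cost $c_a/d_a$ per unit on each arc with $d_a>0$. Every all-or-nothing attack is a strategy of this game with the same cost. Conversely, fully attacking the support of an integral strategy preserves feasibility and multiplies its cost by at most $D$. For fixed $k$, we thus obtain a $(1+\varepsilon)D$-approximation, whatever the target. For comparison, repeated use of [5] gives the ratio $\rho$ for arc deletion when $k=1$.

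Under the Unique Games Conjecture, the linear dependence on $D$ cannot be avoided. Indeed, adding unattackable zero-weight arcs from a vertex $t$ to all other nonroot vertices makes the minimum arborescence weight equal to the $s$–$t$ distance. With delays $D$ and target $D$, the game then contains the directed length-bounded cut problem, for which Lee [19] proved a hardness factor linear in the length bound. △

### 5.4 Lower Bounds

**Proposition 4.** *Let $k=1$ and $w,d\in\{0,1\}^A$. Problem (1) and its budget version are strongly NP-hard. Under ETH, for no computable function $\varphi$ can (1) be solved in time $\varphi(\rho)\,m^{o(\rho)}$, or the budget version be approximated within $1-\varepsilon$ in time $\varphi(1/\varepsilon)\,m^{o(1/\varepsilon)}$.*

*Proof.* Deciding whether a regular graph has a clique of size $j$ is NP-hard. Under ETH, it has no algorithm with running time $\varphi(j)\,N^{o(j)}$ on inputs of size $N$ [11, Chapters 13 and 14]. Let $(V_0,E_0)$ be a regular graph of degree $\delta$ with at least $j$ vertices, and put $M=|E_0|+1$.

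Build a digraph on $V_0\cup E_0\cup\{o\}$ with the following arcs of weight zero:

- an arc $(o,v)$ with $d=1$ and cost $M$, for each $v\in V_0$;
- an arc $(v,e)$ with $d=0$, for each edge $e\in E_0$ and each endpoint $v$ of $e$;
- an arc $(e,o)$ with $d=1$ and cost 1, for each $e\in E_0$.

Add a root as in Example 2, so that $F$ counts source components.

For a given attack, let $W$ be the set of vertices $v$ whose arc $(o,v)$ is attacked. Each vertex of $W$ is a source component by itself, and any other source component contains $o$. The component of $o$ is a source exactly when $(e,o)$ is attacked for every edge $e$ meeting $W$. In particular, $F(0)=1$.

Take $\rho=j$. A feasible attack either has $|W|\ge j+1$ and costs at least $(j+1)M$, or has $|W|=j$ and includes $(e,o)$ for every edge $e$ meeting $W$. In the latter case, the least cost is
$$jM+j\delta-|E_0(W)|<(j+1)M,$$
where $E_0(W)$ is the set of edges inside $W$. Hence, the budget $B=jM+j\delta-\binom j2$ permits an increase of $j$ if and only if the graph has a clique of size $j$. All numbers are polynomially bounded. Finally, an approximation of the budget version with $\varepsilon=1/(j+1)$ distinguishes an increase of $j$ from one of at most $j-1$. □

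## 6 Conclusion

We have shown that, for fixed $k$, interdicting $k$-arborescences by integer weight increments at linear cost admits polynomial-time approximation schemes, and can be solved exactly in polynomial time for every fixed increase. One quantity governs the method, namely the ratio $\Gamma$ between the value of the relaxation and the marginal cost of raising its target. When $\Gamma$ is large, mixing two shifted strategies gives a nearly optimal incumbent. When it is small, the incumbent dominates every strategy outside a set that can be searched in polynomial time.

Several questions remain open. We do not know whether the logarithmic additive error in Theorem 4 can be reduced, or whether the minimum-cost version has a scheme whose exponent is independent of $\varepsilon$. Theorem 1 holds for every pair of matroids, whereas Theorem 2 uses the rooted laminar structure of the dual. It would be useful to identify other greedoids for which a comparable rounding theorem holds.
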